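# Step-down control of the k-FWER in polynomial time: an approximation scheme and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resampling step-down procedure controls the probability of $k$ or more false rejections ($k$-FWER) under arbitrary dependence, but each step requires a maximum over all subsets of $k-1$ rejected hypotheses. We study how much of its power can be kept in polynomial time, under the usual randomization hypothesis.

For every fixed $\varepsilon>0$, we give a polynomial-time procedure that rejects everything the step-down procedure rejects. When the resampled $p$-values have no ties, it makes $(1+\varepsilon)k$ or more false rejections with probability at most $\alpha+\varepsilon$. This bound is non-asymptotic. The degree of the polynomial is very large.

We also prove worst-case lower bounds for deterministic procedures and rational $\alpha\le1/2$. Unless P = NP, neither of the two losses can be removed, the absence of ties cannot be dropped, and no conservative shortcut of the underlying closed test does as well. Finally, the "streamlined" algorithm of Romano and Wolf has worst-case $k$-FWER equal to one in a Gaussian model. We give a simple correction for it.

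**AMS subject classifications:** 62J15, 62G10, 68Q17.

**Keywords:** multiple testing, family-wise error, step-down, resampling, closed testing, approximation scheme.

## 1. Introduction

### 1.1. The cost of stepping down

Resampling lets a multiple testing procedure adapt to the dependence between the tests. Stepping down lets it adapt to the set of true null hypotheses. For the family-wise error rate, these two ideas combine cheaply: rejected hypotheses are discarded and the threshold is recomputed (Westfall and Young, 1993; Romano and Wolf, 2005).

When $k-1$ errors are tolerated, any $k-1$ of the rejected hypotheses may be true. The procedure of Korn et al. (2004) and Romano and Wolf (2007) therefore tries all subsets of that size. Roquain (2010) derives this procedure from an extension of the sequential rejection principle of Goeman and Solari (2010). In his Section 6.1, he identifies the enumeration as a major limitation. He also observes that its usual replacement, the streamlined algorithm, is justified only when all false nulls have zero $p$-values.

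We ask whether a tractable procedure can have both the power and the finite-sample validity of the exact one.

### 1.2. Multiple testing setting

Let $\mathcal H=\{1,\dots,m\}$ index the null hypotheses, and let $\mathcal H_0$ be the unknown set of true nulls. From the data we compute a vector $p\in[0,1]^m$ of $p$-values and a *reference distribution* $Q$ on $[0,1]^m$.

We write $q$ for a vector with distribution $Q$. Probabilities $Q(\cdot)$ are computed with the data held fixed, while $\mathbb P$ refers to the data. Two assumptions are made throughout.

* **(Rand)** Let $Q_0$ be the marginal of $Q$ on the coordinates in $\mathcal H_0$. Conditionally on $Q_0$, the vector $(p_i)_{i\in\mathcal H_0}$ has distribution $Q_0$.
* **(Marg)** $Q(q_i\le t)\le t$ for all $i$ and all $t\in[0,1]$.

The dependence among the true nulls is arbitrary, and so is their dependence with the false nulls. Some results also use a "no ties" condition.

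* **(NT)** $Q(p_j<q_i\le p_{j'})\le p_{j'}-p_j$ for all $i,j,j'$ such that $p_j\le p_{j'}<1$.

**Example 1.1 (Resampling).** An *array* is a $B\times m$ matrix with entries in $\{1/B,2/B,\dots,1\}$ such that the uniform distribution $Q$ on its rows satisfies (Marg). The vector $p$ is one of the rows. The array is *tie-free* if no value below $1$ appears twice in the same column. This implies (NT).

Permutation and sign-flipping tests produce arrays: compute each statistic on $B$ transformations of the data, including the identity, and replace it by its marginal resampling $p$-value. Condition (Rand) follows from the usual randomization hypothesis. The array is tie-free when the $B$ values of each statistic are distinct.

**Example 1.2 (Gaussian vector).** Let $X\sim\mathcal N(\mu,\Sigma)$, with a known correlation matrix $\Sigma$, and let $\mathcal H_0=\{i:\mu_i=0\}$. Take $p_i=\overline\Phi(X_i)$, and let $Q$ be the distribution of $p$ when $\mu=0$. All three conditions hold.

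Running times always refer to arrays and to rational parameters. We write $V(R)=|R\cap\mathcal H_0|$ for the number of false rejections of a procedure $R$.

### 1.3. Step-down procedures

Fix an integer $k\ge1$ and a level $\alpha\in(0,1)$. For $C\subset\mathcal H$, let
$$N_C(t)=\sum_{i\in C}\mathbf 1\{q_i\le t\},\qquad R_C=\{i:\ Q(N_C(p_i)\ge k)\le\alpha\}.$$

The exact step-down procedure works in rounds. If $C$ is the set of hypotheses not yet rejected, it rejects those belonging to $R_{C\cup I}$ for every set $I$ of at most $k-1$ rejected hypotheses.

It is convenient to examine one hypothesis at a time. Relabel so that $p_1\le\dots\le p_m$, and let $A_\ell=\{\ell,\dots,m\}$. Let $\mathcal I_\ell$ be a list of subsets of $\{1,\dots,\ell-1\}$, each of size $\min(k-1,\ell-1)$. Given $c\ge0$, we say that *step $\ell$ passes* if
$$\max_{I\in\mathcal I_\ell}Q\big(N_{A_\ell\cup I}(p_\ell)\ge k\big)+c\,p_\ell\le\alpha. \tag{1}$$
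The procedure rejects all hypotheses preceding the first step that does not pass.

With the complete lists, we denote this procedure by $\mathrm{SD}(k,\alpha;c)$. For $c=0$ it is the exact step-down procedure, written $\mathrm{SD}(k,\alpha)$. Indeed, every set $A_{\ell'}\cup I'$ with $\ell'\ge\ell$ is contained in some set $A_\ell\cup I$, so both descriptions stop at the same index. Shortening the lists can only add rejections. The difficulty is to keep the error control.

### 1.4. Least-squares step-down procedure

Our procedure guesses $s$ of the false rejections and fits a full set by least squares. Let $\|\cdot\|$ be the norm of $L^2(Q)$.

**Algorithm 1.3** (procedure $\mathrm{LS}_s(k,\alpha;c)$). Apply (1) with the following lists.

* If $k\le s$ or $\ell\le k$, use the complete list.
* Otherwise, for each $\sigma\in\{1,\dots,\ell-1\}^s$, put
$$y_\sigma=\frac{k-1}{s}\sum_{a=1}^s\mathbf 1\{q_{\sigma_a}\le p_\ell\}.$$
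Start from any subset $I$ of $\{1,\dots,\ell-1\}$ of size $k-1$. Exchange one element at a time, as long as some exchange decreases $\|N_I(p_\ell)-y_\sigma\|$. Call the result $I_\sigma$. The list $\mathcal I_\ell$ consists of the sets $I_\sigma$.

Our main result, Theorem 4.3, states that under (NT), for a value of $s$ depending only on $\varepsilon$, the procedure $R=\mathrm{LS}_s(k,\alpha;0)$ satisfies
$$R\supset\mathrm{SD}(k,\alpha),\qquad \mathbb P\big(V(R)\ge(1+\varepsilon)k\big)\le\alpha+\varepsilon .$$

The maximum in (1) is hard to approximate, even with some slack in $k$, and the short list may miss it badly. The proof shows that the configurations responsible for this hardness cannot persist along the ordered *true* nulls.

### 1.5. Overview of the paper

Section 2 introduces the basic tool, Section 3 treats the streamlined algorithm, and Section 4 proves the main result. Section 4 also shows that ties can be handled by taking $c=1+\varepsilon$ in (1).

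Section 5 gives lower bounds for deterministic procedures and rational $\alpha\le1/2$. Under P ≠ NP, the loss in $k$, the loss in $\alpha$ and the restriction on ties are each necessary. Under the Small Set Expansion Hypothesis as well, no constant $c<1$ suffices when ties are allowed.

## 2. Key concepts and tools

For $j\le|\mathcal H_0|$, let $\ell_j$ be the position of the $j$-th true null in the ordered list. Put
$$\tau_j=p_{\ell_j},\qquad J_j=\{\ell_1,\dots,\ell_{j-1}\},\qquad \pi_j=Q\big(N_{\mathcal H_0}(\tau_j)\ge j\big).$$
Note that $\mathcal H_0\setminus J_j\subset A_{\ell_j}$.

By (Rand), conditionally on $Q_0$, the variable $\pi_j$ is the distribution function of $\tau_j$ evaluated at $\tau_j$. Hence
$$\mathbb P(\pi_j\le u)\le u\qquad\text{for all }u\ge0. \tag{2}$$

If $\mathrm{SD}(k,\alpha;c)$ makes $k$ false rejections, then step $\ell_k$ passes. Taking $I=J_k$ in (1) gives $\pi_k\le\alpha$. With (2), this recovers the $k$-FWER control of Romano and Wolf (2007). Below, we use $\pi_j$ for larger values of $j$, and eventually for many values at once.

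## 3. The streamlined algorithm

In each round, Algorithm 2.2 of Romano and Wolf (2007) uses a single set $I$: the $k-1$ rejected hypotheses with the largest $p$-values.

### 3.1. Failure in a Gaussian model

Fix $0<\lambda\le\alpha/2$, let $n\to\infty$, and take $k=\lceil\lambda n\rceil$. In Example 1.2, let $X_1,\dots,X_n$ be independent true nulls. Let the false nulls be
$$X_{n+j}=W+jn^{-4},\qquad 1\le j\le n^5,$$
where $W$ is an independent standard Gaussian variable.

Under $Q$, all false nulls share one uniform coordinate. So, for any set $C$ containing $u$ true nulls,
$$\mathbb P(\mathrm{Bin}(u,t)\ge k)\le Q(N_C(t)\ge k)\le t+\mathbb P(\mathrm{Bin}(u,t)\ge k). \tag{3}$$

The threshold $t_n$ of the first round is deterministic, and (3) gives $t_n\to\lambda$. Put $z_n=\overline\Phi^{-1}(t_n)$. With probability tending to $1-\lambda$, the following three facts hold together:

* the interval $[z_n,z_n+n^{-2}]$ contains at least $n^2$ false-null statistics;
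* this interval contains no true-null statistic;
* the first round leaves $(1-\lambda)n+o(n)$ true nulls unrejected.

In that case, the set $I$ of the second round contains no true null. Choose $t$ with $\lambda(1+\lambda)<t<\lambda/(1-\lambda)$, so that $t<\alpha$. With $u=(1-\lambda)n+o(n)$, the right-hand side of (3) is $t+o(1)$.

The second round therefore rejects every $p$-value below $t$. These include $tn+o_{\mathbb P}(n)$ true nulls. We have proved the following.

**Theorem 3.1.** *For every $\lambda\in(0,\alpha/2]$, there is a sequence of models as in Example 1.2, with $k\to\infty$, in which the streamlined procedure $R$ satisfies*
$$\liminf\ \mathbb P\big(V(R)\ge(1+\lambda)k\big)\ge1-\lambda .$$
*In these models the true nulls are mutually independent and independent of the false nulls. In particular, the supremum of the $k$-FWER over $m,k,\mu,\Sigma$ equals one.*

The proof is unchanged if $I$ ranges over subsets of the $n^2$ least significant rejections. It thus also covers the "operative method" of Romano and Wolf (2010) with polynomially many subsets.

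### 3.2. A correction

Let $K\ge k$ be an integer. At threshold $\tau_K$, the event $N_{\mathcal H_0}\ge K$ implies that $N_{A_{\ell_K}}\ge k$ or $N_{J_K}\ge K-k+1$. By (Marg) and Markov's inequality,
$$\pi_K\le Q\big(N_{A_{\ell_K}}(\tau_K)\ge k\big)+\frac{K-1}{K-k+1}\,\tau_K .$$
Combining this with (2) gives the next result.

**Proposition 3.2.** *Assume (Rand) and (Marg), and let $c=(K-1)/(K-k+1)$. Suppose that $R$ is an initial segment of the ordered hypotheses and that every $\ell\in R$ satisfies $Q(N_{A_\ell}(p_\ell)\ge k)+cp_\ell\le\alpha$. Then $\mathbb P(V(R)\ge K)\le\alpha$.*

Thus, adding $(k-1)p_\ell$ to the probabilities computed by the streamlined algorithm restores $k$-FWER control. Adding $(1+1/\varepsilon)p_\ell$ controls the probability of $(1+\varepsilon)k$ false rejections. These corrections are useful for small $p$-values, but they grow without bound as $k$ or $1/\varepsilon$ increases.

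## 4. Error control for the least-squares procedure

### 4.1. Approximating the counts

Consider a step with $\ell>k>s$. Write $t=p_\ell$, $\kappa=k-1$ and $\xi_i=\mathbf 1\{q_i\le t\}$, and omit $t$ from the counts. Let $J\subset\{1,\dots,\ell-1\}$ have at least $\kappa$ elements, and put $\rho=\kappa/|J|$.

Fix $\sigma$ and write $I=I_\sigma$. Exchanging $i\in I$ for $i'\notin I$ does not decrease the objective. Since $\|\xi_{i'}-\xi_i\|^2\le2t$ by (Marg), this yields
$$\langle N_I-y_\sigma,\ \xi_{i'}-\xi_i\rangle\ge-t .$$

For a subset $I'\subset J$ of size $\kappa$, pair the elements of $I\setminus I'$ with those of $I'\setminus I$ and sum these inequalities. Then average over $I'$. We obtain
$$\langle N_I-y_\sigma,\ \rho N_J-N_I\rangle\ge-\kappa t .$$
Expanding $\|(\rho N_J-N_I)+(N_I-y_\sigma)\|^2$ now gives
$$\|\rho N_J-N_I\|^2\le\|\rho N_J-y_\sigma\|^2+2\kappa t .$$

Next, draw $\sigma$ uniformly from $J^s$. Then $y_\sigma$ is an average of $s$ independent terms, each with mean $\rho N_J$ and squared norm at most $\kappa^2t$. The expectation of $\|\rho N_J-y_\sigma\|^2$ is therefore at most $\kappa^2t/s$. This last step is Maurey's sampling argument (Pisier, 1981). Since $k>s$, we get the following.

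**Lemma 4.1.** *For every such $J$, some $I\in\mathcal I_\ell$ satisfies $\|N_I-\rho N_J\|^2\le3k^2t/s$.*

Now let $k<j\le2k$ and suppose that step $\ell_j$ passes. Apply the lemma with $J=J_j$ and $t=\tau_j$. Here $\rho=(k-1)/(j-1)$, so that $1-\rho\ge(j-k)/(2k)$. For $d>0$, define the following event concerning $q$:
$$F_j(d)=\big\{N_{\mathcal H_0}(\tau_j)\ge j,\ \ N_{\mathcal H_0\setminus J_j}(\tau_j)\le d\big\}.$$
On this event, almost all of the resampled count comes from true nulls that have already been rejected.

On $\{N_{\mathcal H_0}\ge j\}\setminus F_j(d)$, we have
$$N_{A_{\ell_j}}+\rho N_J\ \ge\ \rho N_{\mathcal H_0}+(1-\rho)N_{\mathcal H_0\setminus J}\ >\ k-1+(1-\rho)d .$$
Hence either $N_{A_{\ell_j}\cup I}\ge k$, or $|N_I-\rho N_J|>(1-\rho)d$. We bound the first possibility by (1), and the second by Lemma 4.1 and Chebyshev's inequality. This gives
$$\pi_j\le\alpha-c\,\tau_j+Q(F_j(d))+\frac{12k^4}{s(j-k)^2d^2}\,\tau_j . \tag{4}$$

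### 4.2. The exceptional events are rare on average

A single probability $Q(F_j(d))$ need not be small. We now show that, without ties, most of them are.

Let $M,\Delta\ge1$ be integers, and put $L=M^2$ and $d=\Delta/4$. Consider ranks $j_1<\dots<j_L\le|\mathcal H_0|$ with common spacing $\Delta$, and assume $\tau_{j_L}<1$. Write $F^h=F_{j_h}(d)$ and $t_h=\tau_{j_h}$. For $h<L$, let
$$D_h=J_{j_{h+1}}\setminus J_{j_h},$$
which has $\Delta$ elements.

Suppose that $F^h$ and $F^{h'}$ both occur, with $h<h'$.

* Since $D_h\subset\mathcal H_0\setminus J_{j_h}$, at most $d$ elements of $D_h$ have $q_i\le t_h$.
* Since $D_h\subset J_{j_{h'}}$ and $N_{J_{j_{h'}}}(t_{h'})\ge j_{h'}-d$, at most $d$ elements of $D_h$ have $q_i>t_{h'}$.

So at least half of the coordinates in $D_h$ lie in $(t_h,t_{h'}]$.

Split $\{1,\dots,L\}$ into $M$ blocks of $M$ consecutive indices, and let $h^+$ be the last index in the block of $h$. For $h<h^+$, let $G^h$ be the event that at least half of the coordinates in $D_h$ lie in $(t_h,t_{h^+}]$. By (NT) and Markov's inequality,
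$$Q(G^h)\le2(t_{h^+}-t_h).$$

Within a block, each event $F^h$ that occurs implies $G^h$, except possibly the last one that occurs. Moreover, the ranges of $t_h$ over the different blocks have total length at most one. Therefore
$$\sum_{h=1}^LQ(F^h)\le M+2\sum_{h=1}^L(t_{h^+}-t_h)\le3M .$$

**Lemma 4.2.** *Under (NT), for ranks as above, $L^{-1}\sum_{h=1}^LQ(F_{j_h}(\Delta/4))\le3/M$.*

This inequality holds for every realization of the data.

### 4.3. Main result

Fix $\varepsilon\in(0,1]$. Let $\Omega$ be the event that $\mathrm{LS}_s(k,\alpha;c)$ makes at least $(1+\varepsilon)k$ false rejections. We may assume $|\mathcal H_0|\ge(1+\varepsilon)k$. If $k\le s$, the lists are complete and $\mathbb P(\Omega)\le\alpha$ by Section 2. So we also assume $k>s$.

*Without ties.* Take $c=0$, $M=\lceil24/\varepsilon^2\rceil$, $L=M^2$ and $s\ge10^5L^2/\varepsilon^5$. Put
$$\Delta=\Big\lfloor\frac{\varepsilon k}{2L}\Big\rfloor,\qquad d=\frac\Delta4,\qquad j_h=k+(L+h)\Delta\quad(1\le h\le L).$$
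Since $k>s\ge2L/\varepsilon$, we have $\Delta\ge\varepsilon k/(4L)$. Hence
$$\varepsilon k/4\le j_h-k\le\varepsilon k,\qquad d\ge\varepsilon k/(16L).$$
The last term of (4) is then at most $49152\,L^2/(s\varepsilon^4)\le\varepsilon/2$.

On $\Omega$, all the steps $\ell_{j_h}$ pass. Also $\tau_{j_L}<1$, since otherwise the probability in (1) would equal one at step $\ell_{j_L}$. Put $\beta=\alpha+\varepsilon/2$. By (4) and Lemma 4.2,
$$\frac1L\sum_{h=1}^L(\pi_{j_h}-\beta)_+\le\frac3M\qquad\text{on }\Omega. \tag{5}$$

On the other hand, (2) gives, for each $h$,
$$\mathbb E\big[(\pi_{j_h}-\beta)_+\mathbf 1_\Omega\big]=\int_0^\infty\mathbb P(\Omega,\ \pi_{j_h}>\beta+u)\,du\ \ge\ \tfrac12\big(\mathbb P(\Omega)-\beta\big)_+^2 .$$
Averaging over $h$ and using (5), we obtain $\mathbb P(\Omega)\le\beta+\sqrt{6/M}\le\alpha+\varepsilon$.

*With ties.* Take $c=1+\varepsilon$ and $s\ge216/\varepsilon^5$. Use (4) with $j=\lceil(1+\varepsilon)k\rceil$ and $d=\varepsilon k/3$. Its last term is at most $\varepsilon\tau_j/2$. By (Marg),
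$$Q(F_j(d))\le Q\big(N_{J_j}(\tau_j)\ge j-d\big)\le\frac{\tau_j}{1-\varepsilon/3}\le(1+\varepsilon/2)\tau_j .$$
Thus $\pi_j\le\alpha$ on $\Omega$, and $\mathbb P(\Omega)\le\alpha$ by (2).

*Running time.* Each list has at most $m^s$ members. For an array, $Bs^2\|N_I-y_\sigma\|^2$ is an integer between $0$ and $Bs^2k^2$. Each local search therefore ends after at most $Bs^2k^2$ exchanges.

These three arguments establish our main result.

**Theorem 4.3.** *Assume (Rand) and (Marg), and let $\varepsilon\in(0,1]$. The procedure $R=\mathrm{LS}_s(k,\alpha;c)$ always contains $\mathrm{SD}(k,\alpha;c)$. On arrays it runs in time $m^s(mBs)^{O(1)}$. The following hold for all $m$, $k$ and $\alpha$.*

*(i) If (NT) holds, $c=0$ and $s\ge10^5\lceil24/\varepsilon^2\rceil^4\varepsilon^{-5}$, then*
$$\mathbb P\big(V(R)\ge(1+\varepsilon)k\big)\le\alpha+\varepsilon .$$

*(ii) If $c=1+\varepsilon$ and $s\ge216\,\varepsilon^{-5}$, then, with or without ties,*
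$$\mathbb P\big(V(R)\ge(1+\varepsilon)k\big)\le\alpha .$$

**Remark 4.4 ($k$ proportional to $m$).** In case (i), double $s$. At each step with $\ell>k>s$, use only $\lceil2(m/k)^s\log(L/\varepsilon)\rceil$ independent uniform tuples $\sigma$.

By Markov's inequality, at least half of the tuples in $J^s$ achieve the accuracy that Lemma 4.1 gives for the original $s$. A uniform tuple is therefore suitable with probability at least $(k/m)^s/2$. A union bound over the $L$ steps used in the proof gives the error bound $\alpha+2\varepsilon$. When $m/k$ is bounded, a bounded number of subsets per step is thus enough.

### 4.4. A consequence for the false discovery proportion

The union-bound conversion used by Genovese and Wasserman (2006) and Delattre and Roquain (2015) applies directly. Fix $\gamma\in(0,1)$, a finite set $\mathcal K$ of values of $k$, and levels $\alpha_k$ with sum $\alpha$.

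Let $R_k=\mathrm{LS}_s(k,\alpha_k;0)$. Let $\widehat R$ be the largest $R_k$ satisfying $k\le\gamma|R_k|$, or the empty set if there is none. If $V(R_k)<(1+\varepsilon)k$ for all $k\in\mathcal K$, then $V(\widehat R)\le(1+\varepsilon)\gamma|\widehat R|$. Since all these sets are initial segments, we obtain the following.

**Corollary 4.5.** *Under the assumptions of Theorem 4.3(i), the false discovery proportion of $\widehat R$ exceeds $(1+\varepsilon)\gamma$ with probability at most $\alpha+|\mathcal K|\varepsilon$. Moreover, $\widehat R$ contains the set obtained in the same way from the exact step-down procedures.*

## 5. Lower bounds

In this section, $\alpha\in(0,1/2]$ is a fixed rational number. A procedure is a deterministic algorithm whose input is $k$, the sorted list of rows of an array, and the observed row $p$.

### 5.1. Valid and powerful procedures

**Definition 5.1.** On a given class of arrays, a procedure $R$ is

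* *valid* if $\mathbb P(V(R)\ge k)\le\alpha$ for every $k$ and every random input in the class that satisfies (Rand);
* *$(\theta,\alpha',c)$-powerful* if it always contains $\mathrm{SD}(\lceil\theta k\rceil,\alpha';c)$.

Let $0<\theta<1$. Apply Theorem 4.3 with $\lceil\theta k\rceil$ in place of $k$ and a small $\varepsilon$, using complete lists for the finitely many $k$ with $(1+\varepsilon)\lceil\theta k\rceil>k$. This gives valid polynomial-time procedures that are

* $(\theta,\alpha',0)$-powerful on tie-free arrays, for any $\alpha'<\alpha$;
* $(\theta,\alpha,c)$-powerful on all arrays, for any $c>1$.

To show that these losses are needed, it is not enough to prove that $\mathrm{SD}$ is hard to compute. A larger valid rejection set might be easier to find. We use the following observation instead.

**Counting principle.** Fix the columns indexed by $\mathcal H_0$. For each row $v$, complete them to an array of the class in any way, and let row $v$ be observed. If $v$ is uniform, (Rand) holds. So a valid procedure makes $k$ or more false rejections for at most $\alpha B$ rows $v$.

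In the constructions below, unspecified entries equal $1$. To *blank* a column is to set all its entries to $1$.

### 5.2. The loss in $k$ is necessary

Feige (1998, Theorem 5.3 and its proof) showed that the following problem is NP-hard for every $g\in(0,1/e)$. Given subsets $S_1,\dots,S_n$ of $U=\{1,\dots,u\}$ and an integer $\kappa\le n$, distinguish between:

* **Yes:** some $\kappa$ of the sets cover $U$;
* **No:** any $\kappa$ of the sets cover at most $(1-g)u$ elements.

Take $g=7/20$, $\alpha'=3\alpha/4$ and $k=\kappa+1$. By replicating elements, we may assume that $B=u/\alpha'$ and $z=gu$ are integers. Then $u+z>\alpha B$ and $u+2z<B$.

Build a tie-free array with one row for each element of $U$, a set $Z$ of $z$ further rows, and $B-u-z$ rows of ones. It has three kinds of columns.

* The column of $S_i$ has entry $v/B$ in the $v$-th row of $Z$, and entry $(z+x)/B$ in each row $x\in S_i$.
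* One extra column has entry $(z+u+v)/B$ in the $v$-th row of $Z$.
* Each $x\in U$ has $\kappa$ private columns, with entry $1/B$ in row $x$.

Let $R$ be valid and $(1,\alpha',0)$-powerful. Run it with each row of $Z$ as the observed row. Ask whether it always rejects all the set columns and the extra column.

*No case.* At thresholds up to $z/B$, only rows of $Z$ can reach count $k$. So all set columns pass. At the step of the extra column, a row $x\in U$ reaches count $k$ only if $I$ covers $x$. The probability in (1) is then at most $(z+(1-g)u)/B=\alpha'$. The answer is positive.

*Yes case.* Let $\mathcal H_0$ consist of $\kappa$ covering sets, the extra column and all private columns. Use the full array when a row of $Z$ is observed, and blank the false nulls otherwise.

An observed row $x\in U$ has at least $k$ true-null entries at most $(z+u)/B$. At those thresholds, only rows of $U$ can reach count $k$. So $\mathrm{SD}(k,\alpha')$, and hence $R$, makes $k$ false rejections on every row of $U$. Since $u+z>\alpha B$, the counting principle forbids this from also happening on every row of $Z$. The answer is negative.

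**Theorem 5.2.** *Unless P = NP, no polynomial-time procedure is both valid and $(1,3\alpha/4,0)$-powerful on tie-free arrays. In particular, no valid polynomial-time procedure always contains the exact step-down procedure.*

### 5.3. The loss in $\alpha$ and the effect of ties

Given subsets $E_1,\dots,E_r$ of $\{1,\dots,n\}$, call an index $v$ *light* for a set $S$ if $|E_v\cap S|\le1$. Given also an integer $k<n$, the problem $\mathrm{Pack}(a,b,\theta)$ is to distinguish between:

* **Yes:** some set of size $k+1$ has at least $ar$ light indices;
* **No:** every set of size at least $\theta k$ has at most $br$ light indices.

The next lemma is proved in Appendix A, where the Small Set Expansion Hypothesis (SSEH) is stated.

**Lemma 5.3.** *Assume P ≠ NP.*

*(i) For some $\eta\in(0,1)$, $\mathrm{Pack}(1,1-\eta,1-\eta)$ has no polynomial-time algorithm.*

*(ii) Under SSEH, the same holds for $\mathrm{Pack}(1-\eta,\eta,\eta)$, for every $\eta\in(0,1/2)$.*

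Take an instance with rational $a>b$. Build an array with $r$ instance rows, $u$ padding rows and $B-r-u$ rows of ones.

* Column $i\le n$ has entry $t_{v,i}$ in each instance row $v$ with $i\notin E_v$. These entries satisfy $1/B<t_{v,i}\le t_{\max}<1$, and $t_{v,i}<t_{w,i'}$ whenever $i<i'$.
* Each padding row has $k$ private columns, with entry $1/B$ in that row.

We shall choose the parameters so that
$$\frac{u+br}{B}+c\,t_{\max}\le\alpha',\qquad\frac{u+ar}{B}>\alpha. \tag{6}$$

Let $R$ be valid and $(\theta,\alpha',c)$-powerful, and put $k'=\lceil\theta k\rceil$. For each instance row $v$ and each $T\subset E_v$ with $|T|\le1$, blank the columns of $E_v\setminus T$ and run $R$ with row $v$ observed. Ask whether $R$ always rejects all of $\{1,\dots,n\}\setminus E_v$.

*No case.* The columns $i\le n$ outside $E_v$ are examined first, in increasing order. At the step of column $i$, only the columns of $S=I\cup\{i\}\cup T$ can contribute to the count of an instance row.

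Since $|S|\le k'+1$, such a row reaches count $k'$ only if $|S|\ge k'$ and the row is light for $S$. The probability in (1) is therefore at most $(u+br)/B$. By (6), the answer is positive.

*Yes case.* Let $\mathcal H_0$ consist of the given set $S$ of size $k+1$ and all private columns. When a padding row is observed, its $k$ private columns pass by (6). So $R$ makes $k$ false rejections on each padding row.

When a light row $v$ is observed, use the array with $T=E_v\cap S$. This leaves the true-null columns intact. A positive answer would give $k$ false rejections on at least $u+ar>\alpha B$ rows. By the counting principle, the answer is negative.

It remains to satisfy (6). We may replicate the instance rows as needed.

* *Tie-free arrays, with $\alpha'=\alpha$ and $c=0$.* Make $br$ an integer. Choose $B>(n+1)r$ such that $\alpha B$ is an integer at least $r$. Take $t_{v,i}=(ir+v)/B$ and $u=\alpha B-br$. Then (6) holds.
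* *Arrays with ties.* Take $B=2r/\alpha$, $t_{v,i}=(r+i)/B$ and $u=\lfloor\alpha B-ar\rfloor+1$. Then (Marg) and the second inequality of (6) hold. The left-hand side of the first is at most $\alpha-(a-b-c)\alpha/2+(1+cn)/B$. After polynomial replication, (6) thus holds whenever $\alpha-\alpha'<(a-b-c)\alpha/2$.

Together with Lemma 5.3, this proves the following.

**Theorem 5.4.** *Assume P ≠ NP. There are $\theta\in(0,1)$ and $\alpha'<\alpha$ such that no polynomial-time procedure is*

*(i) valid and $(\theta,\alpha,0)$-powerful on tie-free arrays; or*

*(ii) valid and $(\theta,\alpha',0)$-powerful on all arrays.*

*Under SSEH, (i) holds for every $\theta\in(0,1]$. Moreover, for every such $\theta$ and every $c\in[0,1)$, no polynomial-time procedure is then valid and $(\theta,\alpha,c)$-powerful on all arrays.*

Under these complexity assumptions, the constant $1$ in the correction $(1+\varepsilon)p_\ell$ of Theorem 4.3(ii) is optimal.

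### 5.4. Conservative shortcuts are not enough

Call a rejection set $R$ *certified* if, for all $C\subset\mathcal H$,
$$|R_C\cap C|\le k-1\ \Longrightarrow\ |R\cap C|\le k-1 .$$
This is the guarantee provided by closed testing, or by the sequential rejection principle, for the family $(R_C)$. Every subset of $\mathrm{SD}(k,\alpha)$ is certified.

Take an instance of $\mathrm{Pack}(a,b,\theta_0)$ with integer parameter $k_0$ and $a>1/2$. Let $\theta\in(\theta_0,1]$ and $\alpha'>\alpha b/a$. Put $k=k_0+2$ and $k'=\lceil\theta k\rceil$. Instances with bounded $k_0$ can be solved by enumeration, so we may assume $k'-1\ge\theta_0k_0$.

After replicating rows, choose $B>r+2$ such that $ar/B>\alpha$ and $(br+1)/B\le\alpha'$. Build a tie-free array with one observed row, $r$ instance rows, and rows of ones.

* Column $i\le n$ has $p_i=1/B$, and entry $(v+1)/B$ in each instance row $v$ with $i\notin E_v$.
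* Two further columns $e,e'$ have entry $(v+1)/B$ in every instance row $v$. Their observed values are $p_e=(r+2)/B$ and $p_{e'}=1$.

In the No case, the first $n$ steps of $\mathrm{SD}(k',\alpha')$ pass, since only the observed row contributes. At the step of $e$, an instance row reaches count $k'$ only if it is light for $I$. So this step passes too.

In the Yes case, take $C=S\cup\{e,e'\}$, where $S$ is the given set of size $k-1$. Every light row has $N_C(p_e)\ge k$. Hence $R_C\cap C\subset S$, and no certified set contains $\{1,\dots,n,e\}$.

**Theorem 5.5.** *Assume P ≠ NP. For some $\theta<1$ and $\alpha'<\alpha$, no polynomial-time procedure on tie-free arrays always returns a certified set while being $(\theta,\alpha',0)$-powerful. Under SSEH, this holds for all $\theta\in(0,1]$ and all $\alpha'\in(0,\alpha]$.*

By contrast, Theorem 4.3 provides a valid polynomial-time procedure with this power for every $\theta<1$ and $\alpha'<\alpha$.

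## 6. Discussion

### 6.1. Relation to previous work

For the Bonferroni family, the maximum over subsets is explicit (Lehmann and Romano, 2005), but the resulting procedure does not adapt to dependence.

With resampling, earlier work follows two routes. The first uses heuristic lists: the streamlined and operative methods, or the random subsets used for related problems by Hemerik, Solari and Goeman (2019) and Hemerik (2025). Theorem 3.1 shows that the first two can fail.

The second route seeks conservative shortcuts of permutation closed tests, as Hemerik and Goeman (2018) and Vesely, Finos and Goeman (2021) do for false discovery bounds. Theorem 5.5 limits this route for the $k$-FWER in the worst case. This agrees with the admissibility theorem of Goeman, Hemerik and Solari (2021), which allows the local tests to be changed.

Enumerating small samples is a standard device in approximation algorithms (Arora, Karger and Karpinski, 1999; Cheng et al., 2015). The Markov correction of Proposition 3.2 is close in spirit to the two-stage procedures of Blanchard and Roquain (2009). To our knowledge, Lemma 4.2, its use in Theorem 4.3, and the lower bounds for all valid procedures are new.

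### 6.2. The abstract principle cannot be made efficient

Our algorithm uses the counts $N_C$, and not just the sets $R_C$. Some such structure is needed.

Let $m\ge2k$ and $D=\{1,\dots,m-k\}$. Consider the non-increasing family defined by $R_C=D$ if $|C\cap D|\ge k$, and $R_C=\mathcal H$ otherwise. Its step-down procedure rejects everything.

A deterministic algorithm that queries fewer than $\binom{m-k}{k-1}$ sets misses some $J\subset D$ of size $k-1$, in the sense that it queries no $C$ with $C\cap D=J$. Change $R_C$ to $D$ on those sets. The new family is still non-increasing. For $\mathcal H_0=J\cup D^c$, the set $R_{\mathcal H_0}$ contains only $k-1$ true nulls.

The algorithm cannot distinguish the two families. If it matches the step-down procedure on the first, it makes $2k-1$ false rejections on the second.

### 6.3. Conclusion

Without ties, the power of the $k$-FWER step-down procedure can be kept in polynomial time, at an arbitrarily small fixed loss in $k$ and in $\alpha$. Unless P = NP, both losses are needed.

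Two limitations remain. First, the value $s=O(\varepsilon^{-13})$ in Theorem 4.3(i) is far too large for applications. That theorem settles a question of complexity, and Proposition 3.2 is the only correction here that is ready for routine use. Second, the lower bounds concern arbitrary arrays, including arrays of conservative $p$-values. They do not exclude faster methods for a particular test statistic or dependence model.

## Appendix A. Proof of Lemma 5.3

**Part (i).** We use the following consequence of Papadimitriou and Yannakakis (1991) and Arora et al. (1998). There are constants $D$ and $\delta>0$ such that, given a graph of maximum degree at most $D$ and an integer $k$, it is NP-hard to distinguish independence number at least $k+1$ from independence number at most $(1-2\delta)k$.

Let the sets $E_v$ be the edges, so that $r\le Dn/2$. In the first case, every edge is light for an independent set of size $k+1$.

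In the second case, $k\ge n/(D+1)$. A set of at least $(1-\delta)k$ vertices spans at least $\delta k$ edges, because deleting one endpoint of each spanned edge leaves an independent set. So a fraction at least $2\delta/(D(D+1))$ of the edges is not light. Any sufficiently small rational $\eta$ is therefore suitable.

**Part (ii).** In a regular weighted graph on $n$ vertices, let $x$ be a uniform vertex and $y$ a random neighbor of $x$. SSEH (Raghavendra and Steurer, 2010) states that, for every $\zeta>0$, there is $\delta\in(0,1/2]$ for which it is NP-hard to distinguish between:

* **Yes:** some $S$ of size $\delta n$ satisfies $\mathbb P(x\notin S,\ y\in S)\le\zeta\delta$;
* **No:** every $S$ of size $\delta n$ satisfies $\mathbb P(x\in S,\ y\in S)\le\zeta\delta$.

Manurangsi (2017) derives related gaps for bicliques from this hypothesis. The gap we need has a direct proof.

The No inequality extends to smaller sets. We may assume that $n$ is large. We may also assume $\delta\le2\zeta$, since otherwise a random set shows that there is no large No instance.

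Choose an integer $D$ with $e^{-D\eta^2/128}\le\eta/4$, and put $\zeta=\eta/(16D)$. Let
$$h=\lfloor\eta/(4\delta)\rfloor\ge\eta/(8\delta),\qquad k=\delta n-1 .$$
Draw $h$ independent uniform vertices, then $D$ independent random neighbors of each. Let $E$ be the set of these neighbors.

In the Yes case,
$$\mathbb P(E\cap S\ne\emptyset)\le h\delta+hD\zeta\delta\le\eta/2 .$$

In the No case, any set of size at least $\eta k$ contains two disjoint subsets of size $\lceil\eta\delta n/4\rceil\le\delta n/2$. Let $T$ be one of them, and put $f(x)=\mathbb P(y\in T\mid x)$. Then $\mathbb Ef=|T|/n\ge\eta\delta/4$.

The set $\{f>1/D\}$ has at most $D\delta n/2$ vertices. Split it into at most $2D$ pieces of size at most $\delta n/2$. Applying the No inequality to the union of each piece with $T$ gives
$$\mathbb E\big[f\,\mathbf 1\{f>1/D\}\big]\le2D\zeta\delta=\eta\delta/8 .$$

When $f\le1/D$, we have $1-(1-f)^D\ge Df/2$. So the $D$ neighbors of one uniform vertex meet $T$ with probability at least $D\eta\delta/16$. Therefore
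$$\mathbb P(E\cap T=\emptyset)\le e^{-hD\eta\delta/16}\le\eta/4 .$$
With probability at least $1-\eta/2$, the set $E$ meets both subsets and so is not light.

Finally, the distribution of $E$ has at most $n^{hD}$ atoms and can be computed in polynomial time. Approximate it within $\eta/2$ in total variation by the uniform distribution on a list $E_1,\dots,E_r$ of polynomial length. This list is the required instance. ∎
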